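# Unavoidable Dependence in Uniform Approximation by Kolmogorov–Arnold Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-block Kolmogorov–Arnold networks with polynomial outer functions have exactly computable moments under product measures. Their variance requires one table of joint leaf moments for each coordinate and each pair of branches. At the width that guarantees universality in $D$ variables, there are on the order of $D^3$ tables. We ask how much of this dependence a better network could avoid, for uniform inputs on a cube and error in the uniform norm. First, every such network that approximates $x_1\cdots x_D$ to within its standard deviation has $\Omega(D^3)$ tables that do not factorize, whatever its width and degree. Second, we allow continuous outer functions and require only that the $Q$ branch outputs be $r$-wise independent. For $D\ge2$, $r\ge3$ and $Q>32D$, the worst-case relative error has exact order $r/Q$. For a fixed target there is a threshold. Every continuous function is a uniform limit of sums of a fixed, target-dependent number of three-wise independent branches, whereas this fails for four-wise independence.

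## 1. Introduction

Kolmogorov's superposition theorem [1] writes every continuous function on a $D$-dimensional cube as a sum of $2D+1$ branches, each a univariate function of a sum of univariate functions. It is the model for Kolmogorov–Arnold networks [2]. Toscano, Ranftl, Gao, Wang and Karniadakis [3] made the moments of these networks computable by taking polynomial outer functions. Their networks, called TOUCKANs, are universal with $Q>(2+\sqrt2)D$ branches, by an argument based on a theorem of Laczkovich [4].

The mean and the variance have very different costs. At fixed outer degree and quadrature order, the recursions of [3] take $O(DQ)$ operations for the mean and $O(DQ^2)$ for the variance. Higher moments involve larger tuples of branches. The extra work arises because all branches read the same inputs. Since a superposition is far from unique, one might hope to choose the branches so that most cross-moments factorize.

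Existing obstructions concern the number of branches. Arnold [5] and Buck [6] showed that one branch is not uniformly dense, and Sternfeld [7] showed that $2D+1$ terms are necessary for exact representation with fixed inner maps. Recent work bounds neuron counts [8] and pooling dimensions [9], and studies superpositions under random translations [10]. We know of no earlier result that restricts the dependence between branches while leaving their number free.

We prove three results, all for uniform inputs and the uniform norm.

1. **Cubically many tables are necessary.** A TOUCKAN of any width and degree that approximates $x_1\cdots x_D$ within $3^{-D/2}$ has $\Omega(D^3)$ non-factorizing tables. For another smooth target, any fixed improvement on the zero approximation requires $\Omega((D/\log D)^3)$ such tables (Theorem 1).
2. **Independent outputs have a sharp price.** With $Q>32D$ continuous branches that are $r$-wise independent, the worst-case relative error lies between $r/(50Q)$ and $17r/Q$, for $D\ge2$ and $3\le r\le Q$. Even pairwise independence prevents universality at every fixed width (Theorems 2 and 3).
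3. **The threshold for a fixed target is three.** For $r\le3$, each continuous target is approximated arbitrarily well at some finite width. For $r\ge4$ and $D\ge2$, one smooth target has error at least $r/(50Q)$ at every width (Theorems 2 and 3).

Thus the number of joint leaf tables in [3] has the optimal order among uniformly universal TOUCKANs.

## 2. From cross-moments to independence

Let $\Omega=[-1,1]^D$ carry the uniform probability measure $\rho$. Functions on $\Omega$ are regarded as random variables. We write $\|\cdot\|$ for the uniform norm and $\|\cdot\|_2$ for the $L^2$ norm. A *network* is a sum of *branches*,

$$
F=\sum_{q=1}^QB_q,\qquad B_q=\Phi_q(\xi_q),\qquad \xi_q=\sum_{d=1}^D\psi_{d,q}(x_d),
$$

where all univariate functions are continuous. It has *degree $P$* if each $\Phi_q$ is a polynomial of degree at most $P$. All four TOUCKAN parameterizations have this form.

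The simplest example is

$$
x_1x_2=\tfrac14(x_1+x_2)^2-\tfrac14(x_1-x_2)^2 .
$$

The variance is $1/9$, while the two branch variances add up to $7/90$. The recursion of [3] recovers the difference from the tables

$$
\big(\mathbb E[\psi_{d,q}^{\,a}\,\psi_{d,q'}^{\,b}]\big)_{0\le a,b\le P},\qquad 1\le d\le D,\quad q<q'.
$$

Call a table *uncoupled* if all its entries equal $\mathbb E[\psi_{d,q}^a]\,\mathbb E[\psi_{d,q'}^b]$, and *coupled* otherwise. An uncoupled table is already known from the computation of the mean. If all $D$ tables of a pair are uncoupled, that pair drops out of the variance. Let $\mathcal N(F)$ be the number of coupled tables. The theorems of Kolmogorov and Weierstrass give universality with

$$
\mathcal N(F)\le D\binom{2D+1}{2}=D^2(2D+1).\tag{1}
$$

Dependence could also be removed after the outer functions are applied. The branches are *$r$-wise independent* if any $r$ of the variables $B_q$ are independent. The first $r$ cumulants of $F$ are then sums of branch cumulants. For $2\le r\le Q$, define

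$$
\mathcal E_r(f,Q)=\inf\big\{\|f-F\|:\ F\text{ has }Q\text{ branches that are }r\text{-wise independent}\big\}.
$$

Both the inner and the outer functions may depend on $f$ and on the accuracy.

## 3. Method

### 3.1. Removing one branch with two coordinates

Fix a smooth function $\Gamma:[-1,1]^2\to[-1,1]$ with the following values:

- $\Gamma=1$ at $(1,1)$, $(-1,1)$, $(-1,-1)$ and $(1,-\tfrac12)$;
- $\Gamma=-1$ on both coordinate axes, on $[0,1]\times\{-1\}$, and on $[-1,0]\times\{-\tfrac12\}$.

The next lemma is a level-set argument in the style of [5, 6].

**Lemma 1.** *Let $a,b\in C[-1,1]$. There are two points with the same value of $a(x)+b(y)$ at which the values of $xy$ differ by at least $1$. There are also two such points at which the values of $\Gamma$ differ by $2$.*

*Proof.* Assume $a(0)=b(0)=0$. Suppose $a(1)a(-1)\ge0$. By the intermediate value theorem, either $a(-1)=a(x)$ for some $x\in[0,1]$, or $a(1)=a(x)$ for some $x\in[-1,0]$. For $xy$, use the row $y=1$. For $\Gamma$, use $y=-1$ in the first case and $y=-\frac12$ in the second.

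Otherwise choose $x=\pm1$ with $a(x)b(1)\le0$. Then $a(x)+b(1)$ lies between $a(x)$ and $b(1)$. Hence the same value occurs on the union of the axes, which is connected. Pair such a point with $(x,1)$. ∎

In particular, a function that contains a rescaled copy of $\Gamma$ on an axis-parallel square has distance at least $1$ from every single branch.

### 3.2. Removing an uncoupled family by projection

A few coordinates suffice to remove all but one member of an uncoupled family, however large the family is.

**Lemma 2.** *Consider a set $A$ of branches in a network of degree $P$. Suppose that all tables between them are uncoupled in $m\ge2$ coordinates $z_1,\dots,z_m$. Let $\phi\in C[-1,1]$ be nonzero with mean zero. Then there is a function $\tau(z)$ with*

$$
\|\tau\|_2=1,\qquad \mathbb E\Big[\tau\prod_{i=1}^m\phi(z_i)\Big]\ge\|\phi\|_2^m\sqrt{1-2^{1-m}},
$$

*such that $\mathbb E_z[\tau B_q]$ vanishes identically in the other coordinates for all but at most one $q\in A$.*

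*Proof.* Let $V_{i,q}$ be the span of the centered powers, up to $P$, of the inner function of branch $q$ in coordinate $z_i$. For fixed $i$, these spaces are pairwise orthogonal over $q\in A$.

Put $u=\phi/\|\phi\|_2$, and let $u_{i,q}$ be its projection onto $V_{i,q}$. Set $t_q=\prod_i\|u_{i,q}\|_2^{2/m}$. The arithmetic–geometric mean inequality and Bessel's inequality give $\sum_qt_q\le1$. Therefore $A'=\{q\in A:t_q\le\frac12\}$ omits at most one index.

The projection of $u^{\otimes m}$ onto the orthogonal sum $\bigoplus_{q\in A'}\bigotimes_iV_{i,q}$ is

$$
H=\sum_{q\in A'}\bigotimes_iu_{i,q},\qquad \|H\|_2^2=\sum_{q\in A'}t_q^m\le2^{1-m}.
$$

Let $\tau$ be $u^{\otimes m}-H$, normalized. It has the stated correlation, and it has mean zero in each variable. With the other coordinates fixed, $B_q$ belongs to $\bigotimes_i(\mathbb R1\oplus V_{i,q})$. Hence $\tau$ is orthogonal to $B_q$ for $q\in A'$. ∎

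### 3.3. Prescribing the joint law of the branches

For the constructions, we need branches with an exactly prescribed joint law. Let $W_\infty(\nu,\nu')$ be the least $a$ for which $\nu$ and $\nu'$ have a coupling at distance at most $a$ almost surely. Vectors are measured in the maximum norm.

**Proposition 3.** *Let $n\ge32D$ and $nh\ge8$, and let $I,J\subset[-2,2]$ be compact intervals. Put*

$$
\mathcal B=I\times[-h,h]^n,\qquad S(y)=y_0+\dots+y_n,\qquad \Sigma=\{y\in\mathcal B:S(y)\in J\}.
$$

*Let $\nu$ be a probability measure whose support equals $\Sigma$. Let $f:\Omega\to J$ be continuous, with $W_\infty(\operatorname{law}f,S_*\nu)\le\beta$. For every $\varepsilon>0$ there are branches $B_0,\dots,B_n$ with joint law exactly $\nu$ and $\|f-\sum_qB_q\|\le\beta+\varepsilon$.*

Appendix A gives the proof. The proposition reduces the constructions to a question about probability distributions.

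## 4. Results

### 4.1. Cubically many coupled tables

**Theorem 1.** *Let $F$ be a network with polynomial outer functions, of any width and degree.*

*(a) If $D\ge4$ and $\|F-x_1\cdots x_D\|\le3^{-D/2}$, then $\mathcal N(F)>\lfloor D/4\rfloor^3/88$.*

*(b) Let $0<\delta<1$, and suppose $k=\lfloor D/(\lceil\log_2(D/\delta)\rceil+3)\rfloor\ge1$. There is a smooth $f$ with $\|f\|=1$, depending only on $D$ and $\delta$, such that $\|F-f\|\le1-\delta$ implies $\mathcal N(F)>k^3/88$.*

The tolerance in (a) is the standard deviation of the target. By (1), the order $D^3$ is optimal.

*Proof.* **Step 1 (targets).** In (a), take $m=2$, $\phi(z)=z$ and $g(x,y)=xy$. In (b), take $m=\lceil\log_2(D/\delta)\rceil+1$ and $g=\Gamma$, with a smooth odd $\phi$ satisfying $\|\phi\|=1$ and $\|\phi\|_2^D\ge1-\delta/2$.

In both cases form $k=\lfloor D/(m+2)\rfloor$ disjoint groups of $m+2$ coordinates. The target $f$ is the product of one factor $g(x,y)\prod_i\phi(z_i)$ for each group and of all leftover coordinates.

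**Step 2 (coloring).** Suppose $\mathcal N(F)\le k^3/88$. We color the branches with $1,\dots,k$ so that branches of color $j$ have no coupled table between them in group $j$. This use of the local lemma follows the one for adapted colorings in [11].

Call a branch *heavy* if it occurs in more than $k^2/22$ coupled tables. There are at most $k/2$ heavy branches. Give each its own color. Color the others independently and uniformly with the remaining colors, of which there are at least $k/2$.

For a coupled table in group $j$ between two non-heavy branches, consider the event that both receive color $j$. It has probability at most $p=4/k^2$. It is mutually independent of all but at most $\Delta$ other such events, where $\Delta+1\le k^2/11$. The local lemma [12] states that all the events can be avoided if $ep(\Delta+1)\le1$. This holds because $4e<11$.

**Step 3 (annihilation).** Apply Lemma 2 to color $j$ in the $z$-coordinates of group $j$. Apply Lemma 1 to the one remaining branch, or to any branch if none remains, in the other two coordinates. This gives points $w_j,w_j'$, ordered so that $g(w_j)>g(w_j')$, and a signed measure

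$$
\lambda_j=\tfrac12(\delta_{w_j}-\delta_{w_j'})\otimes\tau_j(z)\,d\rho(z).
$$

Its total variation is at most $1$. It annihilates every branch of color $j$ for all values of the coordinates outside group $j$.

Let $\lambda$ be the product of the $\lambda_j$ and of point masses at $1$ in the leftover coordinates. By Fubini's theorem, $\int F\,d\lambda=0$. Hence $\|F-f\|\ge\int f\,d\lambda$. In (a) this gives

$$
\|F-f\|\ge\Big(\frac12\cdot\frac13\cdot\frac1{\sqrt2}\Big)^k>9^{-k}\ge3^{-D/2}.
$$

In (b) it gives

$$
\|F-f\|\ge\|\phi\|_2^{mk}(1-\delta/D)^{k/2}\ge(1-\delta/2)(1-\delta/4)>1-\delta .
$$

Both contradict the hypothesis. ∎

*Remark 1 (higher moments).* The proof shows that more than $k/2$ branches are heavy. Let a heavy branch have $n_d$ coupled partners in coordinate $d$. In case (a), convexity gives $\sum_d\binom{n_d}{r-1}=\Omega_r(D^r)$ for fixed $r$. Thus $\Omega_r(D^{r+1})$ of the $r$-fold leaf tables factorize across no bipartition of their $r$ branches. This matches the total number of such tables when $Q=O(D)$.

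### 4.2. Lower bounds for independent outputs

**Theorem 2.** *Let $D\ge2$.*

*(a) There is a smooth $f$ with $\|f\|=1$ such that $\mathcal E_r(f,Q)\ge r/(50Q)$ whenever $4\le r\le Q$.*

*(b) For $r\in\{2,3\}$ and each $Q\ge r$, there is a continuous $f$ with $\|f\|=1$ and $\mathcal E_r(f,Q)\ge1/(15Q^{4-r})$.*

*Proof.* In each case we show that one branch would have to approximate $f$ by itself, contrary to Lemma 1. Write $F=c+\sum_qY_q$, where $Y_q=B_q-\mathbb EB_q$. For $|A|\le r-1$,

$$
c+\sum_{q\in A}Y_q=\mathbb E\big[F\mid (Y_q)_{q\in A}\big].\tag{2}
$$

Since $\rho$ has full support, the joint range of independent continuous functions is the product of their ranges. Writing $\operatorname{osc}=\max-\min$, we obtain

$$
\sum_{q\in A}\operatorname{osc}Y_q\le\operatorname{osc}F\qquad(|A|\le r-1).\tag{3}
$$

*Part (a).* Choose a smooth $f:\Omega\to[-1,1]$ that contains a rescaled copy of $\Gamma$ and takes each of the values $\pm1$ with probability at least $0.4995$. Suppose $\|F-f\|\le\varepsilon:=r/(50Q)\le1/50$.

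**Step 1 (a dominant branch).** Let $v=\operatorname{Var}F$ and $v_q=\operatorname{Var}Y_q$, with $v_1$ largest. The choice of $f$ gives $v\ge0.95$ and $\mathbb E(F^2-1)^2\le0.0027$.

By four-wise independence, the variables $2cY_q+Y_q^2$ and $2Y_qY_{q'}$, $q<q'$, are pairwise uncorrelated. Therefore

$$
\operatorname{Var}(F^2)\ge4\sum_{q<q'}v_qv_{q'}=2\sum_qv_q(v-v_q)\ge2v(v-v_1).
$$

Put $B=c+Y_1$ and $R=F-B$. Then $\mathbb ER^2<0.0015$, so $\Pr(|R|\ge0.9)<0.002$. Thus $f=\operatorname{sign}B$ outside an event of probability $0.003$.

**Step 2 (third moments).** Four-wise independence also gives $\mathbb E[R\mid B]=0$ and $\mathbb E[R^3\mid B]=\kappa$, a constant. By Step 1, there are values $y,y'$ at which these identities and the bound $|F-f|\le\varepsilon$ hold conditionally, and

$$
\Pr(f=1\mid B=y)\ge\tfrac45,\qquad \Pr(f=-1\mid B=y')\ge\tfrac45 .
$$

Put $u=1+\varepsilon-y$ and $u'=1+\varepsilon+y'$. Given $B=y$, we have $R\le u$, so $u\ge0$ and $\kappa\le u^3$.

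Suppose $u>4\varepsilon$. Given $B=y$, we then have $R\ge u-2\varepsilon>u/2$ with probability at least $4/5$. The negative part $R_-$ consequently has mean at least $0.4u$, and it is nonzero with probability at most $1/5$. By Hölder's inequality, its third moment is at least $25(0.4u)^3=1.6u^3$. Hence $\kappa\le-0.6u^3$.

Symmetrically, $\kappa\ge-u'^3$ always, and $\kappa\ge0.6u'^3$ if $u'>4\varepsilon$. So at most one of $u,u'$ exceeds $4\varepsilon$, and that one is at most $0.6^{-1/3}\cdot4\varepsilon<5\varepsilon$. It follows that $\operatorname{osc}B\ge y-y'\ge2-8\varepsilon$.

**Step 3 (the other branches).** By (3), any $r-2$ other branches have total oscillation at most $10\varepsilon$. Averaging over these sets, and using $\|Y_q\|\le\operatorname{osc}Y_q$, gives

$$
\|f-B\|\le\varepsilon+10\varepsilon\,\frac{Q-1}{r-2}\le\frac{21\varepsilon Q}{r}<1 .
$$

This contradicts Lemma 1.

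*Part (b).* Put $\varepsilon=1/(15Q^{4-r})$ and $p=\varepsilon^2/(8Q^2)$. Choose a continuous $f:\Omega\to[0,1]$ that contains a rescaled copy of $(1+\Gamma)/2$ and satisfies

$$
\Pr(f=1)=p,\qquad \Pr(0<f<1)\le p/(4Q).
$$

Its distance from every branch is at least $1/2$. Suppose $\|F-f\|\le\varepsilon$. Then $-\varepsilon\le c\le2\varepsilon$, and (2) gives

$$
-3\varepsilon\le Y_q\le\mathbb E[f\mid Y_q]+2\varepsilon .
$$

By Markov's inequality, $\Pr(Y_q>3\varepsilon)\le2p/\varepsilon$. By pairwise independence, the probability that two of these events occur is at most $2Q^2p^2/\varepsilon^2=p/4$. At every other point of $\{f=1\}$, some $Y_q$ is at least $1-3Q\varepsilon$. After relabeling,

$$
\Pr(Y_1\ge1-3Q\varepsilon)\ge3p/(4Q).\tag{4}
$$

Let $r=2$ and $q\ne1$. At a point where $Y_1$ and $Y_q$ are both maximal,

$$
1+\varepsilon\ge-\varepsilon+(1-3Q\varepsilon)+\max Y_q-3(Q-2)\varepsilon .
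$$

Hence $\|Y_q\|\le6Q\varepsilon$. This gives $\|f-c-Y_1\|\le6Q^2\varepsilon<1/2$, a contradiction.

Let $r=3$, and put $R=F-c-Y_1$. Then $\mathbb E[R^2\mid Y_1]=\mathbb ER^2\le\mathbb EF^2\le4\varepsilon^2$. By (4) and Chebyshev's inequality, the event $\{Y_1\ge1-3Q\varepsilon,\ |R|\le4\varepsilon\}$ has probability at least $9p/(16Q)$. On this event $f\ge1-(3Q+6)\varepsilon>0$, so it contains a point with $f=1$. At that point $c+Y_1\ge1-5\varepsilon$.

Now (2) with $A=\{1,q\}$ gives $\max Y_q\le6\varepsilon$. Hence $\|f-c-Y_1\|\le6Q\varepsilon<1/2$, again a contradiction. ∎

### 4.3. Matching constructions

**Theorem 3.** *Let $f\in C(\Omega)$.*

*(a) If $Q>32D$ and $2\le r\le Q$, then $\mathcal E_r(f,Q)\le17r\|f\|/Q$.*

*(b) There is a finite $Q$, depending on $f$, such that $\mathcal E_3(f,Q)=0$.*

Appendix B gives the proof. In (a), one branch carries the distribution of $f$, and the others are small and usually zero. In (b), we write a variable with the law of $f$ as a main term plus a remainder. The remainder has conditional mean zero, constant conditional variance, and unconditional third moment zero. We then split it into many three-wise independent pieces.

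This also explains the threshold. Four-wise independence would make the *conditional* third moment constant. In Step 2 of Theorem 2, a remainder that is not small must be skewed downward near the maximum of $f$ and upward near its minimum.

## 5. Summary

Uniform universality forces on the order of $D^3$ coupled leaf tables in a TOUCKAN, and neither additional width nor higher degree reduces that number. Independence of the outputs is also incompatible with universality at fixed width when $D\ge2$. If the width may depend on the target but not on the accuracy, three is the highest order of independence that is always attainable.

Theorem 1 counts the tables used by the recursion of [3]; it does not bound the running time of arbitrary algorithms. The uniform norm is essential, since single branches are already dense in $L^2$, as Step 2 of Appendix A shows. Theorem 2 applies to TOUCKANs, but Theorem 3 uses continuous outer functions, and replacing them by polynomials need not preserve exact independence. Finally, for $r=2$ we locate the worst-case error only between the orders $Q^{-2}$ and $Q^{-1}$.

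## Appendix A. Realization of a joint law

We prove Proposition 3. Step 1 is a known transport fact (see [14]), and Step 2 adapts Kahane's category argument [13].

**Step 1 (weak convergence implies $W_\infty$ convergence).** Let $\nu$ have compact connected support $K$, and let $\nu_j\to\nu$ weakly on $K$. We claim that $W_\infty(\nu_j,\nu)\to0$.

Write $A^a$ for the closed $a$-neighborhood of $A$ in $K$. By Strassen's theorem [15], $W_\infty(\nu_j,\nu)\le a$ if $\nu_j(A)\le\nu(A^a)$ for every closed $A$.

By compactness, choose $0<\gamma\le a/3$ such that every open ball of radius $a/3$ in $K$ has $\nu$-mass at least $\gamma$. For large $j$, convergence in the Prokhorov metric gives $\nu_j(A)\le\nu(A^\gamma)+\gamma$ for all closed $A$. If $A\ne\emptyset$ and $A^a\ne K$, connectedness provides a point at distance $2a/3$ from $A$. Its ball lies in $A^a\setminus A^\gamma$, so $\nu(A^\gamma)+\gamma\le\nu(A^a)$. This proves the claim.

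**Step 2 (inner functions).** There are sums $\xi_q=\sum_d\psi_{d,q}(x_d)$, $0\le q\le n$, with the following property for every $\delta>0$. Each $q$ has a finite family of closed boxes of diameter less than $\delta$ such that:

- the images under $\xi_q$ of the boxes of family $q$ are pairwise disjoint;
- every point is covered by all but at most $D$ families;
- outside a set of measure less than $\delta$, every point is covered by all families.

For fixed $\delta$, this is an open condition on the tuple $(\psi_{d,q})$. To see that it is dense, remove finitely many short open gaps from $[-1,1]$ for each $q$. Make the remaining intervals short, the total gap length small, and the gaps of different $q$ disjoint. Perturb each $\psi_{d,q}$ to be constant on the remaining intervals, with all constants linearly independent over $\mathbb Q$. The products of these intervals are the required boxes. Baire's theorem now gives one tuple for all $\delta$.

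Let $\mathcal A$ be the set of maps $Y=(\Phi_q\circ\xi_q)_q:\Omega\to\mathcal B$ with continuous $\Phi_q$. It is closed under uniform limits.

**Step 3 (one correction).** Let $Y\in\mathcal A$, let $Z:\Omega\to\mathcal B$ be continuous, and put $a=\|Z-Y\|$. For every $\delta>0$ there is $Y'\in\mathcal A$ with $\|Y'-Y\|\le a$ and the following property. The inequality $|Y_q'-Z_q|\le\delta$ holds at each point for all but $D$ indices, and it holds for all indices outside a set of measure $\delta$.

Indeed, take the boxes so small that $Z-Y$ oscillates by at most $\delta$ on each. Choose a continuous $g_q$ with $|g_q|\le a$ that equals, on the image of each box, a value of $Z_q-Y_q$ on that box. Let $Y_q'$ be $Y_q+g_q\circ\xi_q$, truncated to the $q$th side of $\mathcal B$.

**Step 4 (prescribing the sum).** Let $y\in\mathcal B$ and $t\in J$. If $S(y)\ge t$, define $\Pi(y,t)$ by keeping $y_0$ and replacing each other $y_q$ with $y_q-\theta(y_q+h)$, where

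$$
\theta=\frac{S(y)-t}{\sum_{q\ge1}(y_q+h)} .
$$

Use the symmetric definition if $S(y)\le t$. The denominator is at least $|S(y)-t|+nh/2$. Hence $\Pi$ is continuous, takes values in $\Sigma$, and satisfies

$$
S(\Pi(y,t))=t,\qquad |\Pi(y,t)-y|\le\tfrac4n|S(y)-t|.\tag{5}
$$

We claim that for $Y\in\mathcal A$ and continuous $Z:\Omega\to\Sigma$, there is $Y'\in\mathcal A$, arbitrarily close to $Z$ in measure, with

$$
S(Y')=S(Z),\qquad\|Y'-Y\|\le2\|Z-Y\|.\tag{6}
$$

We may assume $Z\ne Y$. Start from $(Y^0,Z^0)=(Y,Z)$. Obtain $Y^{j+1}$ from $(Y^j,Z^j)$ by Step 3 with tolerance $\delta_j$, and put $Z^{j+1}=\Pi(Y^{j+1},S(Z))$. By (5), the numbers $a_j=\|Z^j-Y^j\|$ satisfy

$$
a_{j+1}\le\tfrac4n\big(2Da_j+(n+1)\delta_j\big)\le\tfrac14a_j+8\delta_j .
$$

If $\delta_j\le2^{-j-5}a_0$, then $a_j\le2^{-j}a_0$. The two sequences therefore have a common limit $Y'$ satisfying (6). Moreover, $|Z^{j+1}-Z^j|\le9\delta_j$ outside a set of measure $\delta_j$. Taking $\sum_j\delta_j$ small proves the claim.

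**Step 5 (from couplings to maps).** Let $\Lambda$ be a measure on $\Omega\times\Sigma$ with marginals $\rho$ and $\nu$. Divide $\Omega$ into small cubes $C$. On each, choose a Borel map that sends $\rho|_C$ to $\Lambda(C\times\cdot)$. Approximate the resulting map in measure by a continuous map into the convex set $\Sigma$. Refining the cubes gives continuous maps $Z_i$ such that the law of $(x,Z_i(x))$ tends weakly to $\Lambda$.

Consequently, if $T:\Omega\times\Sigma\to\Sigma$ is continuous and $T(x,z)=z$ holds $\Lambda$-almost surely, then the law of $T(x,Z_i(x))$ tends to $\nu$.

**Step 6 (assembly).** Put $b_j=2^{-j}\varepsilon/(2n+2)$ for $j\ge1$. The hypothesis gives a coupling $\Lambda$ with $|S(z)-f(x)|\le\beta$. Apply Step 5 with $T(x,z)=\Pi(z,t)$, where $t$ is the point of $[f(x)-\beta,f(x)+\beta]$ nearest to $S(z)$. This $t$ belongs to $J$. Steps 4 and 1 then give $Y^{(1)}\in\mathcal A$ with values in $\Sigma$ such that

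$$
\|S(Y^{(1)})-f\|\le\beta,\qquad W_\infty(\operatorname{law}Y^{(1)},\nu)\le b_1 .
$$

Suppose $Y^{(j)}$ takes values in $\Sigma$ and its law is within $b_j$ of $\nu$. Choose $\Lambda$ with $|z-Y^{(j)}(x)|\le b_j$. Let $T(x,\cdot)$ be the radial retraction onto the ball of radius $b_j$ about $Y^{(j)}(x)$; it preserves $\Sigma$ by convexity. Steps 5, 4 and 1 give $Y^{(j+1)}\in\mathcal A$ with values in $\Sigma$, with law within $b_{j+1}$ of $\nu$, and with $\|Y^{(j+1)}-Y^{(j)}\|\le2b_j$.

The uniform limit lies in $\mathcal A$ and has law $\nu$. Its sum differs from $f$ by at most $\beta+2(n+1)\sum_jb_j=\beta+\varepsilon$. ∎

## Appendix B. Construction of independent branches

We prove Theorem 3. Constant targets are trivial, so assume that $f$ is nonconstant and $\|f\|=1$. Its law $\mu$ has the interval $f(\Omega)$ as its support.

### B.1. Two tools

**Sparse vectors.** We use the polynomial construction of Joffe [16]. Given $k\le n$, take a prime $\ell\ge n$ and a uniformly random monic polynomial of degree $k$ over $\mathbb F_\ell$. Its values at any $k$ points are independent and uniform. For $1\le q\le n$, let $U_q$ be an independent uniform variable on $[-\frac12,\frac12]$ if $q$ is a root, and zero otherwise.

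We call $U$ a *$k$-sparse vector*. It is $k$-wise independent and has at most $k$ nonzero coordinates. Its marginals are symmetric and dominate $\ell^{-1}$ times Lebesgue measure on $[-\frac12,\frac12]$.

**Correction of marginals.** Say that a function has *order $k$* if it is a sum of bounded Borel functions of at most $k$ coordinates. Let $\sigma=\bigotimes_q\sigma_q$ be a product probability measure, and let $\nu_0$ be $2k$-wise independent with marginals $\sigma_q$. Let $\nu_1$ be a probability measure whose marginals on sets $A$ with $|A|\le k$ have bounded densities $p_A$ with respect to $\sigma$. Define the truncated Hoeffding expansion

$$
L=\sum_{|A|\le k}\ \sum_{A'\subseteq A}(-1)^{|A\setminus A'|}p_{A'} .
$$

Each inner sum integrates to zero in every coordinate of $A$. By Möbius inversion, $\int gL\,d\sigma=\int g\,d\nu_1$ for every $g$ of order $k$. Since $gL$ has order $2k$, we may replace $\sigma$ by $\nu_0$. Thus

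$$
\nu_1-L\nu_0\quad\text{annihilates all functions of order }k.\tag{7}
$$

A related correction on the Boolean cube appears in [17].

### B.2. The rate $r/Q$

Put $n=Q-1$ and $h=8/n$. If $n<16r$, the zero network suffices. Otherwise let $I=f(\Omega)$ and $J=I+[-2rh,2rh]\subset[-2,2]$.

Let $\nu_0$ be the product of $\mu$ and the law of $2hU$, where $U$ is $2r$-sparse. Then $S_*\nu_0$ has support $J$, and $W_\infty(\mu,S_*\nu_0)\le2rh$.

Let $\sigma$ be the product of the marginals of $\nu_0$, and let $\nu_1$ be $\sigma$ conditioned on $\Sigma$. The support of $\nu_1$ is all of $\Sigma$. By (7) with $k=r$, for small $\gamma>0$ the measure

$$
\nu=\nu_0+\gamma(\nu_1-L\nu_0)
$$

is an $r$-wise independent probability measure with support $\Sigma$. By Step 1 of Appendix A, $W_\infty(S_*\nu,S_*\nu_0)\to0$ as $\gamma\to0$. Proposition 3 gives

$$
\mathcal E_r(f,Q)\le2rh=\frac{16r}{Q-1}\le\frac{17r}{Q}.
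$$

This proves (a). ∎

### B.3. Three-wise independence at fixed width

Let $J=f(\Omega)$. We construct a three-wise independent law with support $\Sigma$ whose sum has law exactly $\mu$. Proposition 3 with $\beta=0$ then proves (b).

**Step 1 (main term and remainder).** We find random variables $X,T\in J$, a continuous $m:J\to J$, and $\eta>0$, such that $T$ has law $\mu$ and $R=T-m(X)$ satisfies

$$
\mathbb E[R\mid X]=0,\qquad\mathbb E[R^2\mid X]=\eta,\qquad\mathbb ER^3=0.\tag{8}
$$

In addition, the law of $X$ and all conditional laws of $T$ will dominate a fixed positive multiple of $\mu$.

For a nondegenerate probability measure $\omega$ on $J$, put

$$
M_j(x)=\int(t-x)^j\,d\omega(t),\qquad H(\omega)=\int\frac{M_3}{M_2}\,d\mu .
$$

Let $\bar t$ be the mean of $\mu$. If $\omega$ is $\mu$ conditioned on $\{t>\bar t\}$, then $M_3(x)/M_2(x)$ is a weighted average of $t-x$ and exceeds $\bar t-x$. Hence $H(\omega)>0$. Conditioning on $\{t<\bar t\}$ gives $H(\omega)<0$.

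Mix a little $\mu$ into both measures, preserving these signs, and let $\omega$ range over the segment joining the two mixtures. On this segment, $d\omega/d\mu$ and $M_2$ are uniformly bounded above and away from zero.

For small $\eta$, let $\theta(x)=\eta/M_2(x)+O(\eta^2)$ be the small solution of $\theta M_2-\theta^2M_1^2=\eta$. The measure

$$
\mu_x=(1-\theta(x))\,\delta_x+\theta(x)\,\omega
$$

has mean $m(x)=x+\theta(x)M_1(x)$, variance $\eta$, and third central moment $\eta M_3(x)/M_2(x)+O(\eta^2)$.

Give $X$ the law $(\mu-\zeta\omega)/(1-\theta)$, with $\zeta$ chosen to make the total mass $1$. Then $\zeta=O(\eta)$, so this law has density $1+O(\eta)$ with respect to $\mu$. Given $X=x$, draw $T$ from $\mu_x$. The law of $T$ is $\mu+(\mathbb E\theta(X)-\zeta)\omega$, which equals $\mu$ because its mass is $1$.

Finally, $\mathbb ER^3=\eta H(\omega)+O(\eta^2)$ is continuous along the segment and changes sign when $\eta$ is small. Fix such an $\eta$, and a point of the segment at which $\mathbb ER^3=0$.

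**Step 2 (a reference model).** Let $n$ be large and even, and write $V(u)=\sum_{q=1}^nu_q$. For $v\in\mathbb R$, define a law $\kappa_v$ as follows. Take $(U_q)_{q\ge14}$ to be $12$-sparse. Independently, take $U_1,\dots,U_{12}$ independent and uniform on $[-\frac12,\frac12)$. Determine $U_{13}\in[-\frac12,\frac12)$ by

$$
V(U)\equiv v\pmod1 .
$$

Then $|V(U)|\le25/2$. The law $\kappa_v$ is $12$-wise independent, and its marginals do not depend on $v$. Let $\sigma$ be their product.

Take $U^*\sim\sigma$ and independent uniform signs $e_q^*\in\{\pm\frac12\}$. Put

$$
N^*=\sum_qe_q^*,\qquad R^*=h\big(N^*+V(U^*)\big),
$$

where $h$ is chosen so that $\mathbb ER^{*2}=\eta$. The variable $R^*$ is symmetric. Also $h\sim2\sqrt{\eta/n}$, so $nh\ge8$ for large $n$.

**Step 3 (matching mixed moments).** For a polynomial $p$ of degree at most $3$, define

$$
\Delta p(u)=\mathbb E\,p\big(h(N^*+V(u))\big)-\mathbb E\,p(R^*).
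$$

This function has order $3$ and $\sigma$-mean zero. If the coefficients of $p$ are bounded, then $\Delta p(u)=O(h)$ for $|V(u)|\le25/2$.

Let $\lambda_x$ be the law of $R$ given $X=x$, with orthonormal polynomials $1,p_{x,1},p_{x,2},p_{x,3}$. Their coefficients are bounded uniformly in $x$, because $\mu_x$ dominates a fixed multiple of $\mu$. Set

$$
G_x(R,u)=1+\sum_{j=1}^3p_{x,j}(R)\,\Delta p_{x,j}(u).
$$

For large $n$, we have $G_x\ge\frac12$ whenever $|R|\le2$ and $|V(u)|\le25/2$. Moreover, $\int G_x\,d\sigma=1$, and for $\deg p\le3$,

$$
\int G_x(R,u)\,p(R)\,d\lambda_x(R)=\int p\,d\lambda_x+\Delta p(u).\tag{9}
$$

To obtain full support, let $\kappa_v'$ be the uniform law on $\{u\in[-\frac12,\frac12)^n:V(u)\equiv v\}$, conditioned on $|v-V(u)|\le n/2$. For $|v|\le2/h=O(\sqrt n)$ and large $n$, this event has probability at least $\frac12$ by Chebyshev's inequality. The six-coordinate marginals of $\kappa_v'$ therefore have densities with respect to $\sigma$ that are bounded uniformly in $v$. Let $L_v$ be the function in (7) for $\kappa_v'$, with $k=6$.

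Given $(X,R)$, put $v=R/h$ and draw $U$ from

$$
G_X(R,\cdot)\,\kappa_v+\gamma\,(\kappa_v'-L_v\kappa_v).
$$

For a small fixed $\gamma>0$, this is a probability measure that dominates $\gamma\kappa_v'$. If $g$ has order $6$, then $gG_X$ has order $9$, so $\mathbb E[g(U)\mid X,R]=\int gG_X\,d\sigma$. By (9),

$$
\mathbb E[g(U)p(R)\mid X]=\mathbb E[g(U^*)p(R^*)]+\mathbb Eg(U^*)\,\big(\mathbb E[p(R)\mid X]-\mathbb Ep(R^*)\big).\tag{10}
$$

By (8), the last term vanishes when $\deg p\le2$, and it has mean zero when $\deg p=3$.

**Step 4 (from moments to independence).** We use the standard correspondence between exchangeable bits and moments of their sum; see [18]. The number $N=R/h-V(U)$ is an integer with $|N|\le n/2$. Given $(X,R,U)$, choose $e\in\{\pm\frac12\}^n$ uniformly subject to $\sum_qe_q=N$. Define

$$
Y_0=m(X),\qquad Y_q=h(e_q+U_q)\quad(1\le q\le n).
$$

Their sum is $T$, which has law $\mu$.

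Let $A'\subseteq A$ with $|A|\le3$. The conditional mean of $\prod_{q\in A'}e_q$ is a polynomial of degree $|A'|$ in $N$, as for any sample drawn without replacement. Substitute $N=R/h-V(U)$. For bounded $g$, the conditional mean of $g(U_A)\prod_{q\in A'}e_q$ becomes a sum of terms $\tilde g(U)R^i$, where $\tilde g$ has order $6$ and $i\le|A'|$. The same formula holds in the reference model.

By (10), any three of the pairs $(e_q,U_q)$ have their reference law. Any two have their reference law even conditionally on $X$. Since the reference pairs are independent, $Y_0,\dots,Y_n$ are three-wise independent.

**Step 5 (support).** Take $I=m(J)$. The vector $Y$ lies in $\Sigma$. The points $y\in\Sigma$ with $0<|y_q|<h$ for all $q\ge1$ are dense in $\Sigma$. Write such a point as $y_0=m(x)$ and $y_q=h(e_q^0+u_q)$, with $e^0_q=\pm\frac12$ and $|u_q|<\frac12$.

By Step 1, $(X,T)$ lies in any given neighborhood of $(x,S(y))$ with positive probability. Given this, the component $\gamma\kappa_v'$ places $U$ near $u$ with positive probability. The integer $N$ is then close to $\sum_qe_q^0$ and hence equal to it, so $e=e^0$ with positive probability. Thus $y$ lies in the support of the law of $Y$, and that support equals $\Sigma$. This proves (b). ∎
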